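# A Short Proof of the Exponential Form for Minimizers of Distortion and Relative Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Friedlander and Gupta studied the probability mass function on a finite set that minimizes the relative entropy to a strictly positive prior plus $\sigma$ times the $\ell_p$ norm of the violation of linear moment constraints. They showed that it has exponential form, with a parameter of dual norm at most $\sigma$, whether or not the constraints are feasible. We prove this theorem in full, for all $1\le p\le\infty$ and $\sigma>0$, from the inequalities of Hölder and Gibbs and one derivative. The parameter is found by minimizing the normalizing constant over a compact set. A single inequality then shows that the resulting distribution is the unique solution. No multiplier rule, duality theorem, minimax theorem, or separation theorem is used. The same inequality determines when the penalty is exact. With the added use of supporting hyperplanes, the argument covers every finite-valued convex distortion.**

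***Index Terms*—Exact penalty, exponential family, Gibbs' inequality, maximum entropy, moment constraint, relative entropy.**

## I. Introduction

Suppose that a probability mass function $w$ is to be chosen from the simplex $\Delta=\{w\in\mathbb R^k \mid w\ge0,\ \mathbf 1^Tw=1\}$. We are given a strictly positive prior $q\in\Delta$ and moment constraints $Aw\le b$ (or $Aw=b$), where $A\in\mathbb R^{m\times k}$ and $b\in\mathbb R^m$. Departure from the prior is measured by the relative entropy

$$\mathcal I(w;q)=\sum_{j=1}^k w_j\log\frac{w_j}{q_j},$$

with natural logarithms and $0\log0=0$. When the constraints are unreliable or inconsistent, one can charge a price $\sigma>0$ for violating them and solve

$$\underset{w\in\Delta}{\text{minimize}}\quad F(w)\stackrel{\text{def}}{=}\mathcal I(w;q)+\sigma D(Aw-b).\tag{1}$$

For inequality and equality constraints, respectively, the distortion is

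$$D(x)=\|x^+\|_p\tag{2a}$$

$$D(x)=\|x\|_p,\tag{2b}$$

where $1\le p\le\infty$ and $x^+$ is the componentwise positive part of $x$.

The main theorem of Friedlander and Gupta [1, Theorem 4.2, eq. (15), and Corollary 4.4] says that the solution of (1) satisfies $w_j^*\propto q_j\exp\{-(A^Ty^*)_j\}$. The parameter $y^*$ is a subgradient of $\sigma D$ at $Aw^*-b$, and its dual norm is at most $\sigma$.

The difficulty in this theorem is to produce $y^*$. If one starts from $w^*$, the parameter has to come from a multiplier theorem for a nonsmooth problem. We choose $y^*$ first, as a minimizer of a smooth function on a compact set, and define $w^*$ by the exponential formula. Only optimality then needs to be checked.

Section II contains the whole proof. The later sections are not needed for it. They recover the companion results of [1] on exact penalization (Section III), general convex distortions (Section IV), and nearest-neighbor weights (Section V). Section VI treats densities under an integrability assumption.

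### A. Other Work on the Exponential Form

The proof in [1] obtains a unique minimizer from compactness and strict convexity, and takes it to be strictly positive. It then applies a multiplier theorem for nonsmooth optimization [2, Theorem 14.6.1] and solves the stationarity equations. The bound on $y^*$ comes from a formula for the subdifferential, and exactness from a second general theorem [2, Theorem 14.3.1].

The shortest route that we know in the literature is convex duality. Dudík, Phillips, and Schapire [3] treat general convex penalties by Fenchel's duality theorem, and their result specializes to (1). Sutter *et al.* [4] use Sion's minimax theorem in a similar role, for moments confined to a convex set. Applied to (1), this route has three ingredients:

1) the conjugate of the penalty, which amounts to (4) below;
2) the conjugate of relative entropy, which amounts to (5) and (8);
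3) a general theorem that closes the duality gap.

Our proof keeps the two elementary computations and replaces the general theorem by the derivative (7). It needs no separate argument for the existence, positivity, or uniqueness of the solution.

The ingredients are classical. The function $-\log Z$ below is the usual dual objective, and identity (8) underlies the work of Kullback [5] and Csiszár [6]. Closest in method are treatments of *hard* constraints that minimize the normalizing constant. Bhattacharya and Dykstra [7] do so over a cone (see also Tabri [8]). Dymetman [9] gives a self-contained account for equality constraints whose target lies in the interior of the moment set. In those settings the parameter set is unbounded, and attainment of the minimum requires a hypothesis and an argument. For (2), the set is compact and neither is required. Related uses of the smoothness of $\log Z$ appear in a proof of Gordan's theorem [10, Sec. 2.2] and in Nesterov's smoothing method [11]. Our contribution is the direct proof for the penalty problem. We do not claim the statements as new.

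### B. Definitions

Let $a_j$ be the $j$th column of $A$, and set $c_j=a_j-b$. The residual of $w\in\Delta$ is

$$r(w)=Aw-b=\sum_j w_jc_j .$$

A vector $y$ is a *subgradient* of $f$ at $r$, written $y\in\partial f(r)$, if $f(x)\ge f(r)+y^T(x-r)$ for all $x$. With $1/p+1/d=1$, define the nonempty compact convex set

$$K=\begin{cases}\{y\in\mathbb R^m\mid \|y\|_d\le\sigma,\ y\ge0\}&\text{for (2a)}\\ \{y\in\mathbb R^m\mid \|y\|_d\le\sigma\}&\text{for (2b).}\end{cases}\tag{3}$$

We recall two elementary inequalities. The first is Hölder's, together with its case of equality:

$$\sigma D(x)=\max_{y\in K}\,y^Tx .\tag{4}$$

To check (4), put $v=x^+$ for (2a) and $v=x$ for (2b). Then $y^Tx\le y^Tv\le\sigma\|v\|_p$ for $y\in K$. If $v=0$, equality holds at $y=0$. Otherwise, for $p<\infty$, take $y_i=\sigma\operatorname{sgn}(v_i)(|v_i|/\|v\|_p)^{p-1}$ wherever $v_i\ne0$. For $p=\infty$, take $y_i=\sigma\operatorname{sgn}(v_i)$ at one index that maximizes $|v_i|$. In both cases the remaining components are zero.

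The second is Gibbs' inequality. For $w,v\in\Delta$ with $v>0$,

$$\mathcal I(w;v)\ge0,\quad\text{with equality if and only if } w=v.\tag{5}$$

Indeed, $\mathcal I(w;v)=\sum_jv_j\phi(w_j/v_j)$, where $\phi(t)=t\log t-t+1$ is nonnegative and vanishes only at $t=1$.

## II. The Exponential Form

For $y\in\mathbb R^m$, define $Z(y)=\sum_jq_j\exp(-y^Tc_j)$ and

$$w(y)_j=\frac{q_j\exp(-y^Tc_j)}{Z(y)}=\frac{q_j\exp\{-(A^Ty)_j\}}{\sum_{i=1}^kq_i\exp\{-(A^Ty)_i\}}.\tag{6}$$

The vector $w(y)$ is a strictly positive element of $\Delta$. Differentiating $Z$ gives

$$\nabla\log Z(y)=-r(w(y)).\tag{7}$$

Averaging $\log(q_j/w(y)_j)=y^Tc_j+\log Z(y)$ with the weights of any $w\in\Delta$ gives

$$\mathcal I(w;q)+y^Tr(w)=\mathcal I(w;w(y))-\log Z(y).\tag{8}$$

*Theorem 2.1 (Exponential Form With Bounded Parameter [1]):* Let $q>0$, $\sigma>0$, and $1\le p\le\infty$. Let $A$ and $b$ be arbitrary, and let $D$ be given by (2a) or (2b). Then (1) has a unique solution, and it is $w^*=w(y^*)$ for a vector $y^*$ that satisfies

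$$y^*\in\partial(\sigma D)(Aw^*-b),\qquad\|y^*\|_d\le\sigma,$$

with $y^*\ge0$ in case (2a). Any minimizer of $Z$ over $K$ serves as $y^*$.

*Proof:* The continuous function $Z$ has a minimizer $y^*$ on the compact set $K$. Put $w^*=w(y^*)$ and $r^*=r(w^*)$. Because $K$ is convex, the derivative of $\log Z$ at $y^*$ toward any $y\in K$ is nonnegative. By (7), this says that $y^Tr^*\le y^{*T}r^*$. Hence, by (4),

$$y^{*T}r^*=\sigma D(r^*).\tag{9}$$

For every $w\in\Delta$, (4) and (8) give

$$F(w)\ \ge\ \mathcal I(w;q)+y^{*T}r(w)\ =\ \mathcal I(w;w^*)-\log Z(y^*).\tag{10}$$

By (9), equality holds at $w=w^*$. Therefore $F(w)\ge F(w^*)+\mathcal I(w;w^*)$, and (5) shows that $w^*$ is the unique solution.

Finally, (4) and (9) give $\sigma D(x)\ge y^{*T}x=\sigma D(r^*)+y^{*T}(x-r^*)$ for all $x$, so $y^*$ is a subgradient. The norm and sign conditions hold because $y^*\in K$. □

## III. Exact Penalization

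We now compare (1) with the hard-constraint problem

$$\underset{w\in\Delta}{\text{minimize}}\quad\mathcal I(w;q)\quad\text{subject to}\quad Aw\le b.\tag{11}$$

In case (2b), the constraint in (11) is understood to be $Aw=b$. Let $\mathcal Y=\{y\in\mathbb R^m\mid y\ge0\}$ for inequalities and $\mathcal Y=\mathbb R^m$ for equalities.

*Definition 3.1 (Multiplier):* A vector $y\in\mathcal Y$ is a *multiplier* of (11) if $w(y)$ is feasible and $y^Tr(w(y))=0$.

These are the usual Karush–Kuhn–Tucker conditions [1, eq. (8)] with the scalar multiplier $\zeta$ eliminated. Indeed, for positive $w\in\Delta$, the equation $\nabla_w\mathcal I(w;q)+\zeta\mathbf 1+A^Ty=0$ holds for some $\zeta$ exactly when $w=w(y)$.

### A. The Threshold

The next result contains [1, Theorem 4.3 and Corollary 4.5]. For the general theory of such thresholds, see [12] and [13].

*Theorem 3.2 (Exact Penalization):* Let $D$ be given by (2a) or (2b).

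1) If $y$ is a multiplier, then $w(y)$ is the unique solution of (11). It is also the unique solution of (1) for every positive $\sigma\ge\|y\|_d$.
2) If the solution of (1) has zero distortion, then (11) has a multiplier with $\|y\|_d\le\sigma$.

*Proof:*

(Part 1) If $\sigma\ge\|y\|_d$, then $y\in K$, and (9) holds for $y^*=y$ because both sides vanish. The argument following (9) used only these two properties, so $w(y)$ is the unique solution of (1). It is feasible, and $F=\mathcal I(\cdot\,;q)$ on the feasible set, so it is also the unique solution of (11).

(Part 2) If $D(r^*)=0$ in Theorem 2.1, then $w(y^*)$ is feasible, and $y^{*T}r^*=0$ by (9). □

### B. Existence of a Finite Threshold

Minimizing $Z$ over $\mathcal Y$ in place of $K$ recovers [1, Theorem 2.2].

*Theorem 3.3 (Hard Constraints):* If (11) has a strictly positive feasible point $w^0$, then it has a multiplier. Consequently, its solution has the form (6) and solves (1) for all sufficiently large $\sigma$.

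*Proof:* The cone $U=\{(y^Tc_1,\ldots,y^Tc_k)\mid y\in\mathcal Y\}$ is finitely generated, and hence closed. (A linear dependence can be used to remove a generator from a nonnegative combination. Thus $U$ is a finite union of cones with linearly independent generators, each of which is closed.)

Consider the points $u\in U$ with $\sum_jq_j\exp(-u_j)\le1$, which include $u=0$. They satisfy $u_j\ge\log q_j$ for every $j$, and $u^Tw^0=y^Tr(w^0)\le0$. Since $w^0>0$, they form a compact set. Thus $Z$ attains its minimum over $\mathcal Y$ at some $y^*$.

Put $r^*=r(w(y^*))$. By (7), $y^Tr^*\le y^{*T}r^*$ for all $y\in\mathcal Y$. The choices $y=0$ and $y=2y^*$ give $y^{*T}r^*=0$. Then $y^Tr^*\le0$ for all $y\in\mathcal Y$, so $w(y^*)$ is feasible. The last assertion follows from Theorem 3.2. □

### C. The $\ell_1$ Penalty

*Corollary 3.4 (Parameters for $p=1$):* If $D(x)=\|x^+\|_1$, the parameter in Theorem 2.1 satisfies

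$$y_i^*=\sigma\ \text{ if }(Aw^*)_i>b_i,\qquad y_i^*=0\ \text{ if }(Aw^*)_i<b_i,$$

and $0\le y_i^*\le\sigma$ otherwise.

*Proof:* By (4) and (9), $y^*$ maximizes $y^Tr^*$ over the box $K=[0,\sigma]^m$. □

This is [1, Theorem 4.7] with one correction. The printed statement attaches the value $\sigma$ to the slack constraints, whereas it belongs to the violated ones.

## IV. General Convex Distortion

For a general distortion, the linear functions in (4) are replaced by affine ones. In this section only, we use the following standard fact [14, Theorem 23.4]: a convex function $\mathbb R^m\to\mathbb R$ has a subgradient at every point.

*Theorem 4.1 (Exponential Form: Convex Distortion):* Let $q>0$ and $\sigma>0$, and let $D:\mathbb R^m\to\mathbb R$ be convex.

1) Problem (1) has a unique solution. It is $w^*=w(y^*)>0$ for some $y^*\in\partial(\sigma D)(Aw^*-b)$.
2) Suppose also that $D$ takes its minimum value at every $x\le0$. Then $y^*\ge0$. If $b$ is replaced in (11) by $\bar b=Aw^*$, then $y^*$ is a multiplier of that problem and $w^*$ is its unique solution.

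*Proof:*

(Part 1) Let $L$ be the closed convex set of pairs $(y,t)$ for which $\ell(x)=y^Tx+t$ satisfies $\ell\le\sigma D$ everywhere. The existence of subgradients gives $\sigma D(x)=\max_{(y,t)\in L}\ell(x)$. We minimize over $L$ the function

$$h(y,t)=\log Z(y)-t=\log\sum_jq_j\exp\{-\ell(c_j)\}.$$

If $(y,t)\in L$ and $h(y,t)\le M$, then $\log q_1-M\le\ell(c_1)\le\sigma D(c_1)$. With $e_i$ the $i$th coordinate vector, it follows that

$$\pm y_i=\ell(c_1\pm e_i)-\ell(c_1)\le\sigma D(c_1\pm e_i)-\log q_1+M.$$

So $y$ is bounded, and so is $t=\ell(c_1)-y^Tc_1$. The sublevel sets of $h$ in $L$ are therefore compact, and a minimizer $(y^*,t^*)$ exists.

Put $w^*=w(y^*)$ and $r^*=r(w^*)$. By (7), $\nabla h(y^*,t^*)=-(r^*,1)$. Hence $(y^*,t^*)$ maximizes $y^Tr^*+t$ over $L$, and $y^{*T}r^*+t^*=\sigma D(r^*)$. This shows that $y^*\in\partial(\sigma D)(r^*)$. By (8),

$$F(w)\ge\mathcal I(w;q)+y^{*T}r(w)+t^*=\mathcal I(w;w^*)-h(y^*,t^*),$$

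with equality at $w^*$. Now apply (5).

(Part 2) Evaluating the affine minorant at $-se_i$ gives $t^*-sy_i^*\le\sigma D(0)$ for all $s>0$, so $y_i^*\ge0$. By (6), $w(y^*)$ does not depend on $b$, and its residual with respect to $\bar b$ is zero. Thus $y^*$ is a multiplier, and Theorem 3.2 applies. □

Theorem 4.1 corresponds to [1, Lemma 3.1], whose proof also takes $\bar b=Aw^*$. The statement there allows every $\bar b\ge Aw^*$. That cannot hold in general, because $q$ solves (11) as soon as $\bar b\ge Aq$. By Theorem 3.2, the conclusion does hold for every $\bar b\ge Aw^*$ with $y^{*T}(\bar b-Aw^*)=0$.

## V. Application to Nearest-Neighbor Weights

*Corollary 5.1 (Bounded Weights):* In the setting of Theorem 2.1, let $\delta=\max_{i,j}\|a_i-a_j\|_p$. Then

$$\exp(-\sigma\delta)\,q_j\le w_j^*\le\exp(\sigma\delta)\,q_j,\qquad j=1,\ldots,k.$$

*Proof:* By (6), $q_j/w_j^*=\sum_iq_i\exp\{y^{*T}(a_j-a_i)\}$. By Hölder's inequality, each exponent lies in $[-\sigma\delta,\sigma\delta]$. □

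The method of linear interpolation with maximum entropy (LIME) solves (1) with distortion (2b) and a uniform prior. The vector $b$ is a test point, and the columns of $A$ are its $k$ nearest neighbors. If every feature vector has $\ell_p$ norm at most $\alpha$, Corollary 5.1 gives

$$w_j^*\le\exp(2\alpha\sigma)/k .$$

For fixed $\sigma$, the LIME weights are thus at most a constant multiple of the uniform nearest-neighbor weights. This is the estimate from which [1, Theorem 5.2] deduces consistency, using Stone's results [15, Corollaries 2 and 3]. That statistical step is unchanged.

## VI. Extension to Densities

The proof in Section II uses compactness only in the parameter space, so it also applies to densities. Let $q$ be a probability density on $\mathbb R^n$, and let $f:\mathbb R^n\to\mathbb R^m$ be measurable. Put

$$Z(y)=\int q\exp\{-y^T(f-b)\}\,dx,\qquad r(w)=\int wf\,dx-b.$$

*Theorem 6.1 (Exponential Form: Densities):* Let $D$ be given by (2a) or (2b), and suppose that $Z$ is finite on an open set containing $K$. Among probability densities $w$ under which $f$ is integrable, $\mathcal I(w;q)+\sigma D(r(w))$ has a unique minimizer, up to null sets. It is

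$$w^*=q\exp\{-y^{*T}(f-b)\}/Z(y^*)$$

for some $y^*\in K\cap\partial(\sigma D)(r(w^*))$.

*Proof:* A Laplace transform can be differentiated under the integral sign on any open set where it is finite [16, Ch. 2]. Hence, for $y\in K$, the function $f$ is integrable under $w(y)=q\exp\{-y^T(f-b)\}/Z(y)$, and (7) holds. Relations (5) and (8) hold with integrals in place of sums, where both sides of (8) may be $+\infty$. The proof of Theorem 2.1 now applies without change. □

Some integrability hypothesis is needed, although none is stated in [1, Sec. VI-A]. Take $q(x)=\exp(-x)$ on $x>0$, $f(x)=-x^2$, $b=-3$, and distortion (2a). For $R>1$, let $q_R$ be $q$ conditioned on $x>R$, so that $\mathcal I(q_R;q)=R$. The mixture $(1-R^{-2})q+R^{-2}q_R$ has second moment $3+2/R$, and hence zero distortion. By convexity, its relative entropy is at most $1/R$. The infimum of the objective is therefore zero. It is not attained, because zero relative entropy forces $w=q$, where the objective equals $\sigma$.
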